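# PEARL: The Minimax Error of Bipartite Experiments with Partial Assignment and No Outcome Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bipartite A/B test, a platform randomises items and measures customers, and a hash usually enrols only a fraction $q$ of the items. Existing estimators of the launch effect either restrict how items combine or use inverse-probability weights, whose variance can be enormous.

We allow items to interact arbitrarily and determine, for every experiment graph and every target accuracy, how large $q$ has to be, up to a polylogarithmic factor. The answer is given by the value $\rho$ of an explicit concave programme. No estimator has worst-case root mean squared error below $\rho/10$. A linear estimator, PEARL, attains $46\rho$ once the enrolment rate of a balanced test is multiplied by $O(\log^2(d/\rho)\log(1/(\rho q)))$, where $d$ is the largest customer degree. A factor of order $\log d$ is unavoidable, whereas Horvitz–Thompson weighting, however it is trimmed, can require a factor of order $d/\log d$.

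The proof strengthens the spread lemma behind the fractional Kahn–Kalai theorem. That lemma finds one member of a spread family inside a random set. We show that the members inside the random set can be weighted to match the variance of an entire independent sample.

## 1 Introduction

A marketplace that tests a pricing rule has to randomise items, although it wants to know the effect on customers. Each customer meets several items, so the two populations form a bipartite graph. The launch decision depends on the *global average treatment effect* (GATE), which compares treating every item with treating none. The test seldom owns the whole catalogue: a hash enrols a fraction $q$ of the items, and the others are held out or given to other tests.

Kurennoy [9] formalised this setting. His EARL estimator recovers the GATE whatever the unassigned items receive, provided that items contribute additively, and he asks for the efficiency frontier beyond his class of estimators. We study that frontier with additivity removed, since additivity excludes substitution, saturation and interactions with concurrent tests. A customer is then informative only when *pure*, that is, when all of their items are enrolled in the same arm. Pure customers are normally handled by inverse-probability weighting (IPW), whose variance is a main reason for assuming additivity. How much of this variance is inherent?

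Counting pure customers does not settle the question, because customers who share items become pure together. Let $u$ be the probability that an item falls in a given arm, and let $\sigma(T)$ be the share of customers connected to every item of a set $T$. The variance of IPW involves a *sum* of terms of size about $\sigma(T)u^{-|T|}$, one for each subset $T$ of a customer's items. We show that, up to a polylogarithmic change in $u$, only the *largest* term has to be paid. This statement is literal for symmetric graphs. For general graphs, a concave programme replaces the maximum.

Our contributions are the following.

- **The error curve of every graph.** We bound the minimax error from both sides by one graph functional, at all accuracies and in finite samples (Theorem 1). The lower bound covers all estimators.
- **A spread lemma with covariance control.** We construct non-negative weights on pure customers that, up to a small remainder, fluctuate no more than independent Poisson counts (Theorem 2). This is the main technical result.
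- **Randomised connections.** When the platform can redraw the items a customer sees, the same functional governs the problem, and the number of customers enters only through the usual $N^{-1/2}$ (Theorem 3).

Section 2 discusses earlier work. Section 3 presents the estimator and the theorems, Section 4 compares estimators on an example, and Section 5 concludes. The Appendix contains the proofs.

## 2 Related Literature

**Bipartite experiments.** The framework is due to Zigler and Papadogeorgou [16]. Harshaw et al. [6] analyse linear exposure responses, and Kurennoy [9] extends their estimator to partial assignment. Weighting by exposure probabilities is developed by Aronow and Samii [2].

**Minimax theory.** Kandiros, Harshaw and Sävje [7] optimise jointly over designs and estimators under arbitrary neighbourhood interference. Their upper and lower bounds do not match in general. Closest to us are Karwa and Airoldi [8], who also pose the problem with the design held fixed. They obtain lower bounds from disjoint sets of jointly missing outcomes and give sufficient conditions for Horvitz–Thompson weighting to be rate-optimal. We treat the fixed Bernoulli design on all graphs, including those on which that estimator is far from optimal.

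**Thresholds and spread.** The constraint in our programme is Talagrand's fractional covering cost [14]. The spread lemma was proved by Alweiss, Lovett, Wu and Zhang [1] and sharpened by Frankston, Kahn, Narayanan and Park [5]; Li [10] gives a recent coupling theorem for spread measures. Applied here, the lemma supplies one pure customer per use. Reaching error $\delta$ by repeating it on independent parts of the enrolled set would multiply $q$ by at least $\delta^{-2}$.

Our construction starts from the posterior resampling of Mossel, Niles-Weed, Sun and Zadik [12], including their observation that the uncovered remainder stays spread. Lemma 3 is in the spirit of the entropy proofs of Rao [13] and Tao [15]. Reducing correlations by revealing side information is a known device [3, 4, 11], as is bounding a conditional variance by an explicit estimator [3]. What we add is a way of combining these ideas that controls the covariance of the resulting weights.

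## 3 Proposed Estimator

### 3.1 Problem Setup and Notation

Let $\mathcal A$ be a set of $N$ analysis units (customers) and $\mathcal R$ a finite set of randomisation units (items). Unit $a$ is connected to a non-empty set $\mathcal D(a)\subseteq\mathcal R$ with at most $d$ elements. The indicators $S_r$ and $Z_r$ record enrolment and assignment. Write $Y_a=e_a(\mathbf S,\mathbf Z)+\varepsilon_a$, where $e_a$ is the conditional mean of the outcome. The estimand is

$$GATE=\frac1N\sum_{a}(y_a^+-y_a^-),\qquad y_a^+=e_a(\mathbf 1,\mathbf 1),\quad y_a^-=e_a(\mathbf 1,\mathbf 0).$$

**A1.** The indicators $S_r\sim\mathrm{Bernoulli}(q)$ and $Z_r\sim\mathrm{Bernoulli}(p)$ are mutually independent, with $q\in(0,1]$ and $p\in(0,1)$.

**A2.** The function $e_a(\mathbf s,\mathbf z)$ depends only on $(s_r,s_rz_r)_{r\in\mathcal D(a)}$.

**A3.** We have $|e_a|\le1$. Given $(\mathbf S,\mathbf Z)$, the errors $\varepsilon_a$ are uncorrelated and have variance at most 1.

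These are the design, locality and error assumptions of [9], with a bound on the scale and without additivity. The *minimax error* is

$$\mathcal E(q)=\inf_{\hat\tau}\ \sup\ \|\hat\tau-GATE\|,\qquad \|\xi\|:=(\mathrm E\,\xi^2)^{1/2}.$$

The supremum is over outcome models satisfying A2 and A3. Estimators may use the graph and independent auxiliary randomness.

A *$v$-random set* contains each element of $\mathcal R$ independently with probability $v$. The treated units form a $qp$-random set $X^+$, and the control units form a $q(1-p)$-random set $X^-$. Put $u=q\min(p,1-p)\le1/2$.

Below, $T$ ranges over the non-empty sets contained in some $\mathcal D(a)$. For a vector $g=(g_T)$ let $g(D)=\sum_{T\subseteq D}g_T$. The *overlap index* of the graph at rate $x\in(0,1]$ is

$$\rho(x)=\max\Big\{\frac1N\sum_a\min\big(1,\sqrt{g(\mathcal D(a))}\big)\ :\ g\ge0,\ \sum_Tg_T\,x^{|T|}\le1\Big\}.\tag{1}$$

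It is non-increasing in $x$. Let $\sigma(T)=|\{a:T\subseteq\mathcal D(a)\}|/N$.

**Proposition 1.**

(a) *We have $1/N\le\rho(x)^2\le\min\{1,\max_T\sigma(T)x^{-|T|}\}$.*

(b) *The upper bound is an equality if the automorphisms of the graph act transitively on $\mathcal A$.*

(c) *If $x\le1/2$, the share of units with more than $\log_2N$ connections is at most $\rho(x)$.*

### 3.2 Pinned-Exchange Allocation-Reweighted Linear Estimator

Call a non-negative vector $\lambda=(\lambda_a)$ *$x$-spread* if

$$\sum_{a:\,T\subseteq\mathcal D(a)}\lambda_a\le x^{|T|}\qquad\text{for every non-empty }T.$$

The total mass of $\lambda$ is not normalised. It plays the role of a sample size.

Fix $x\le1/2$ and a target accuracy $\delta\in[\rho(x),1/2]$. Set $m=\delta^{-2}$ and

$$J=\lceil\log_2(dm^3)\rceil,\qquad B=\log(em/x),\qquad\alpha=11JBx,\qquad L=22J^2B.\tag{2}$$

Suppose that $u\ge Lx$. The following steps are carried out for each arm $X\in\{X^+,X^-\}$.

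**Step 1: an ideal sample.** The dual of (1) provides an $x$-spread vector $\lambda$ of mass at most $m$ and coefficients $c_a\in[0,1]$ (Lemma 1). If each unit could be observed an independent $\mathrm{Poisson}(\lambda_a)$ number of times, weighting the observations by $c_a$ would give error $O(\delta)$.

**Step 2: layers.** Since $2\alpha J\le u$, we can use auxiliary randomness to generate sets $V_1,\dots,V_J\subseteq X$ that are, unconditionally, independent and $2\alpha$-random.

**Step 3: pinned exchange.** A *state* is a measure $\nu$ of total mass $m$ on pairs $(a,F)$ with $F\subseteq\mathcal D(a)$, such that

$$\nu\langle T\rangle:=\nu\{(a,F):T\subseteq F\}\le x^{|T|}\qquad\text{for every non-empty }T.$$

The set $F$ holds the connections of $a$ that have not yet been found in $X$. The initial state $\nu_0$ gives mass $\lambda_a$ to $(a,\mathcal D(a))$ and the remaining mass to a dummy unit without connections.

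Given a state $\nu$, let $\pi_r=\nu\langle\{r\}\rangle/m$ and $\theta_r=1/\log(e/\pi_r)$, with $\theta_r=1$ if $\pi_r=0$. Consider this auxiliary experiment.

1. Draw $(A,F)$ from $\nu/m$ and, independently, an $\alpha$-random set $W$. Put $U=W\cup F$.
2. *Pin* each $r\in F\setminus W$ independently with probability $\theta_r$. Let $P$ be the pinned set.
3. Draw $(A',F')$ afresh from the conditional law of $(A,F)$ given $(U,P)$.

Let $\nu_W$ be $m$ times the conditional law of $(A',F'\setminus W)$ given $W$. For a set $V$, let $\nu'_V$ be the uniform average of $\nu_W$ over $W\subseteq V$. Define $\nu_j=(\nu_{j-1})'_{V_j}$ for $j=1,\dots,J$, and set $w_a=\nu_J(a,\emptyset)$.

With $w^+$ and $w^-$ the weights of the two arms, the estimator is

$$\hat\tau_{PEARL}=\sum_ac_a\,(w_a^+-w_a^-)\,Y_a.$$

The pins are what controls the variance. Without them, the posterior can move nearly all of its mass to whichever part of the graph $W$ happens to cover best. Pins keep the new unit close to the old one, and they are rare enough that at least half of the missing connections still get covered on average.

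The weights do not use the outcomes. At the cost of larger constants, they can be computed from $(\lambda,c)$ with polynomially many arithmetic operations (Remark 1 in the Appendix).

### 3.3 Lower and Upper Bounds

**Theorem 1.** *Let A1 hold. The following statements are true for every experiment graph.*

(a) *We have $\mathcal E(q)\ge\rho(u)/10$.*

(b) *Let $x\le1/2$ and $\rho(x)\le\delta\le1/2$. If $u\ge Lx$, where*

$$L=O\Big(\log^2\frac d\delta\cdot\log\frac1{\delta x}\Big)$$

*is defined in (2), then $\|\hat\tau_{PEARL}-GATE\|\le46\,\delta$ under A2 and A3.*

(c) *With $d'=\min(d,\log_2N)$, we have $\mathcal E(q)\le46\,e^{d'/(2K)}\rho(u/K)$ for every $K\ge1$.*

Let $x_\delta$ be the smallest rate at which $\rho\le\delta$. By (a), error $\delta/10$ requires $u\ge x_\delta$. By (b), the rate $u\ge Lx_\delta$ suffices for error $46\delta$. The factor $L$ does not depend on the number of customers or items.

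Part (c) is obtained from optimally tuned IPW and complements (b) at the extremes. For bounded degrees it gives $\mathcal E(q)\asymp\rho(u)$. For errors that are polynomially small in $N$, it gives the useful bound $46N^{1/K}\rho(u/K)$.

Part (b) rests on the following result about set systems.

**Theorem 2 (spread lemma with covariance control).** *Let $x\le1/2$ and $m\ge4$, and let $\lambda$ be $x$-spread with $\sum_a\lambda_a\le m$. Define $L$ by (2), and let $X$ be a $v$-random set with $v\ge Lx$. Then the weights $w_a\ge0$ of Steps 2 and 3 vanish unless $\mathcal D(a)\subseteq X$, and every real vector $\beta$ satisfies*

$$\Big\|\sum_a\beta_a(w_a-\lambda_a)\Big\|\le\Big(\sum_a\beta_a^2\lambda_a\Big)^{1/2}+\frac{\max_a|\beta_a|}{\sqrt m}.$$

The first term is exactly the standard deviation for independent Poisson counts with means $\lambda_a$. The same weights work for every $\beta$, as they must when the outcomes are unknown. The second term can be reduced by enlarging $m$, at a polylogarithmic cost in $L$.

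### 3.4 Randomised Connections

By Proposition 1(c) and Theorem 1(a), accurate model-free estimation on a fixed graph requires most degrees to be at most $\log_2N$. This obstruction need not arise when a randomised retrieval or recommendation policy generates the connections.

Suppose that unit $a$ draws its connection set from a known law $\Pi_a$ on non-empty sets of size at most $d$. Each pair $(a,D)$ has its own mean function, which is local on $D$ and bounded by 1. The errors satisfy A3 given the design and the sets shown. The estimand is

$$GATE=\frac1N\sum_a\sum_D\Pi_a(D)\,(y^+_{a,D}-y^-_{a,D}).$$

After seeing $(\mathbf S,\mathbf Z)$, the experimenter shows each unit one set from the support of $\Pi_a$. Define $\rho$ by (1), averaging over pairs $(a,D)$ with weights $\Pi_a(D)/N$.

**Theorem 3.** *Under A1, every rule for choosing the sets, combined with any estimator, has worst-case error at least $\rho(u)/10$. Under the conditions of Theorem 1(b), some rule and estimator have error at most $54\delta+3N^{-1/2}$.*

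## 4 Comparison with Existing Estimators

Call an estimator *locally weighted* if it equals $\sum_a\phi_aY_a$, where $\phi_a$ depends on the graph and on $(S_r,Z_r)_{r\in\mathcal D(a)}$. This class contains EARL, and Horvitz–Thompson weighting with any trimming or shrinkage.

**Example.** There are $\ell^2$ separate markets. Each has two anchor items and $\ell$ categories of $\ell$ items. For every way of picking one item per category, one customer is connected to those items and to both anchors. Thus $d=\ell+2$.

**Proposition 2.** *In this example, let $\ell$ be large and $u\ge1/\ell$. Then $\rho(x)=1/(\ell x)$ for $x\ge1/\ell$, and the following hold.*

(a) *We have $1/(10\ell u)\le\mathcal E(q)\le C\log^3\ell/(\ell u)$ for an absolute constant $C$.*

(b) *If $u\le1/(12\log\ell)$, every locally weighted estimator has worst-case mean squared error at least $1/2$.*

(c) *If $u=\log\ell/(4\ell)$, then $\mathcal E(q)^2\ge1/2$. Hence $L$ in Theorem 1(b) cannot be replaced by $o(\log d)$, for any estimator.*

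At $u=\ell^{-1/2}$, the minimax mean squared error is $1/d$ up to logarithms, while locally weighted estimators are inconsistent. In this example one could repair IPW by normalising within markets. Theorem 1 requires no such structure.

Dropping additivity need not be costly. Suppose that all customers have degree $d$ and that $\sigma(T)\le\kappa^{-|T|}$, with equality for singletons. Proposition 1(a) and Theorem 1(b) give mean squared error $O(\log^3(d\kappa)/(\kappa u))$. With the constant outcomes $Y_a=1$, EARL has variance $\sum_r\sigma(\{r\})^2/(qp(1-p))\ge d/(\kappa u)$.

## 5 Conclusion

The overlap index describes what a hashed slice can reveal about a full rollout when nothing is assumed about how items interact. It does so on every graph, up to a constant factor in the error and a polylogarithmic factor in the enrolment rate.

The necessary factor $\log d$ and our sufficient factor $L$ do not coincide, and we do not know whether $O(\log d)$ suffices at all accuracies. Our constants are also large, and we have not evaluated PEARL numerically.

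## Appendix A: Proofs and Auxiliary Statements

To cover Theorem 3 as well, we allow the units to carry population shares $b_a>0$ that sum to one, and we use these shares in (1). For a fixed graph, $b_a=1/N$. Lemma 1, Theorem 2, Theorem 1(a) and inequality (5) are proved for general shares.

### A.1 The Overlap Index

*Proof of Proposition 1.* (a) The vector $g_T=|\{a:\mathcal D(a)=T\}|/N$ is feasible and has $g(\mathcal D(a))\ge1/N$ for all $a$. This gives the lower bound. For any feasible $g$, the Cauchy–Schwarz inequality bounds the squared objective by

$$\frac1N\sum_ag(\mathcal D(a))=\sum_Tg_T\sigma(T)\le\max_T\sigma(T)x^{-|T|}.$$

(b) Let $T_0$ attain this maximum, and distribute the budget in (1) uniformly over its orbit. Then $g(\mathcal D(a))$ does not depend on $a$, so it equals its average $\sigma(T_0)x^{-|T_0|}$.

(c) Put $g_T=1$ on the connection sets with more than $\log_2N$ elements, and $g_T=0$ elsewhere. The cost is at most $N\cdot2^{-\log_2N}=1$. ∎

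**Lemma 1.** *If $\rho(x)\le\delta\le1/2$, there exist an $x$-spread $\lambda$ and numbers $c_a\in[0,1]$ with $c_a\lambda_a\le b_a$ and*

$$\sum_a\lambda_a\le\delta^{-2},\qquad\sum_ac_a^2\lambda_a\le17\delta^2,\qquad\sum_a(b_a-c_a\lambda_a)\le5\delta.$$

*Proof.* For $s\ge0$,

$$\min(1,\sqrt s)=\inf_{t\in[0,1],\,\gamma>0}\Big\{1-t+\frac{t^2}{4\gamma}+\gamma s\Big\}.$$

Insert this in (1) with one pair $(t_a,\gamma_a)$ per unit. The resulting function is continuous, convex in $(t,\gamma)$ and affine in $g$, and $g$ ranges over a compact simplex. Sion's minimax theorem therefore yields $(t,\gamma)$ with

$$\sum_ab_a\Big(1-t_a+\frac{t_a^2}{4\gamma_a}\Big)+\max_T\,x^{-|T|}\sum_{a:\,T\subseteq\mathcal D(a)}b_a\gamma_a\le2\delta.$$

Set $\lambda_a=b_a\min\{\gamma_a/(2\delta),\delta^{-2}\}$. This vector is $x$-spread and has mass at most $\delta^{-2}$. With $\bar c_a=b_at_a/\lambda_a$,

$$\sum_a\bar c_a^2\lambda_a\le2\delta\sum_ab_a\frac{t_a^2}{\gamma_a}+\delta^2\le17\delta^2.$$

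Take $c_a=\min(\bar c_a,1)$, so that $c_a\lambda_a\le b_a$. Since $\bar c_a-c_a\le\bar c_a^2/4$,

$$\sum_a(b_a-c_a\lambda_a)\le\sum_ab_a(1-t_a)+\tfrac{17}4\delta^2\le5\delta.\qquad∎$$

### A.2 One Round of Pinned Exchange

Fix a state $\nu$ and let $V$ be $2\alpha$-random. A uniformly chosen subset $W$ of $V$ is $\alpha$-random, and $\nu'_V=\mathrm E[\nu_W\mid V]$. Write

$$\nu[\beta]=\sum_{a,F}\nu(a,F)\beta_a,\qquad s(\nu)=\sum_{a,F}\nu(a,F)|F|.$$

The conditions of Theorem 2 give $J\ge6$, $B\ge3$ and $2^J/J\ge2^{J/2}\ge m^{3/2}\ge2m$. Hence

$$\alpha\le\tfrac1{12},\qquad\log(\alpha/x)\ge5,\qquad m2^{-J}\le\frac1{2J}.\tag{3}$$

**Lemma 2 (invariance).** *The measure $\nu'_V$ is a state. Every pair in its support has the form $(a,F\setminus W)$, with $(a,F)$ in the support of $\nu$ and $W\subseteq V$. Moreover, $\mathrm E\,\nu'_V[\beta]=\nu[\beta]$ for every $\beta$.*

*Proof.* Almost surely $F'\subseteq U=W\cup F$, so $F'\setminus W\subseteq F$. As $F$ is independent of $W$, we get $\nu_W\langle T\rangle\le\nu\langle T\rangle$ for all $W$ and $T$. Averaging preserves this bound. The other claims hold because $(A',F')$ has law $\nu/m$. ∎

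**Lemma 3 (contraction).** $\mathrm E\,s(\nu'_V)\le s(\nu)/2$.

*Proof.* Since $F'\setminus W\subseteq F\cap F'$, it suffices to prove $\mathrm E|F\cap F'|\le\frac12\mathrm E|F|$. Write $\mathsf p$ for probability mass functions and $\mu$ for the law of $W$.

Given $F$, the set $U$ is determined by $W\setminus F$, while $P$ is determined by $W\cap F$ and the pinning coins. Thus $U$ and $P$ are conditionally independent given $F$, and the joint law of $(F,F',U,P)$ is

$$\frac{\mathsf p(F)\,\mathsf p(F')\,\mathsf p(U\mid F)\,\mathsf p(U\mid F')\,\mathsf p(P\mid F)\,\mathsf p(P\mid F')}{\mathsf p(U,P)}.$$

Here $\mathsf p(U\mid F)=\mu(U)\alpha^{-|F|}\mathbf 1\{F\subseteq U\}$. Consequently,

$$\sum_U\frac{\mathsf p(U\mid F)\,\mathsf p(U\mid F')}{\mu(U)}=\alpha^{-|F\cap F'|}.$$

Also $\sum_P\mathsf p(P\mid F)\,\mathsf p(P\mid F')\le1$. Consider

$$\Xi=\frac{\mathsf p(U,P)}{\mu(U)}\,\Big(\frac\alpha x\Big)^{|F\cap F'|}\,2^{-|F|}.$$

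Because $m\ge1$, we have $\Pr(T\subseteq F')\le x^{|T|}$ for every $T$, including $T=\emptyset$. Summing over $U$ and $P$, and then over the $2^{|F|}$ possible values of $F\cap F'$, gives

$$\mathrm E\,\Xi\le\sum_F\mathsf p(F)\,2^{-|F|}\sum_{F'}\mathsf p(F')\,x^{-|F\cap F'|}\le1.$$

By Jensen's inequality, $\mathrm E\log\Xi\le0$. With $H$ denoting entropy,

$$\mathrm E\log\frac{\mathsf p(U,P)}{\mu(U)}=\mathrm{KL}(\mathrm{law}(U)\,\|\,\mu)-H(P\mid U)\ge-H(P).$$

Therefore

$$\log(\alpha/x)\,\mathrm E|F\cap F'|\le\mathrm E|F|\log2+H(P).$$

A $\mathrm{Bernoulli}(z)$ variable has entropy at most $z\log(e/z)$, and this bound increases on $[0,1]$. Since $\Pr(r\in P)\le\theta_r\pi_r$, the choice of $\theta_r$ yields

$$H(P)\le\sum_r\theta_r\pi_r\log\frac e{\theta_r\pi_r}=\sum_r\pi_r\Big(1+\theta_r\log\frac1{\theta_r}\Big)\le\Big(1+\frac1e\Big)\mathrm E|F|.$$

The claim follows from $1+1/e+\log2<5/2$ and (3). ∎

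**Lemma 4 (covariance).** $\operatorname{var}(\nu'_V[\beta])\le\nu[\beta^2]/J$ *for every $\beta$.*

*Proof.* *Step 1: reduction to a prediction problem.* Let $h(V)=\nu'_V[\beta]-\nu[\beta]$ and $f(W)=\mathrm E[h(V)\mid W]$. Both have mean zero. Put $O=(U,P)$ and define the seminorm

$$\mathcal N(f)=\sqrt m\,\big\|f(W)-\mathrm E[f(W)\mid O]\big\|.$$

By the definitions of $\nu_W$ and $A'$,

$$\|h\|^2=m\,\mathrm E[f(W)\beta_{A'}]=m\,\mathrm E\big[f(W)\,\mathrm E[\beta_A\mid O]\big]=m\,\mathrm E\big[\mathrm E[f(W)\mid O]\,\beta_A\big].$$

Independence of $A$ and $W$ gives $\mathrm E[f(W)\beta_A]=0$. Subtracting this and applying the Cauchy–Schwarz inequality, we obtain

$$\|h\|^2\le\mathcal N(f)\,\nu[\beta^2]^{1/2}.$$

It remains to show that $\mathcal N(f)\le\|h\|/\sqrt J$.

*Step 2: high degrees.* Identify sets with their indicator vectors. Expand $f$ in the orthonormal basis $\prod_{r\in I}(W_r-\alpha)/\sqrt{\alpha(1-\alpha)}$, $I\subseteq\mathcal R$, and expand $h$ in the corresponding basis for $V$. The pairs $(V_r,W_r)$ are independent, with squared correlation $(1-2\alpha)/(2-2\alpha)\le1/2$. Hence $\hat f(I)^2\le2^{-|I|}\hat h(I)^2$.

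Split $f=f_1+f_2$ and $h=h_1+h_2$ into the terms with $|I|\le J$ and those with $|I|>J$. By (3),

$$\mathcal N(f_2)^2\le m\|f_2\|^2\le m2^{-J}\|h_2\|^2\le\frac{\|h_2\|^2}{2J}.$$

*Step 3: an unbiased predictor from the pins.* Regard $f_1$ as a multilinear polynomial, and define the $O$-measurable vector

$$\tilde W_r=\mathbf 1\{r\in U\}-\theta_r^{-1}\mathbf 1\{r\in P\}.$$

Given $(F,W)$, the differences $\tilde W_r-W_r$ are independent and centred. They vanish outside $F\setminus W$ and have variance at most $1/\theta_r$. The terms of the exact expansion

$$f_1(\tilde W)-f_1(W)=\sum_{T\ne\emptyset}\partial_Tf_1(W)\prod_{r\in T}(\tilde W_r-W_r)$$

are therefore orthogonal. The conditional mean is the best $O$-measurable predictor, and $F$ is independent of $W$. It follows that

$$\mathcal N(f_1)^2\le m\|f_1(\tilde W)-f_1(W)\|^2\le\sum_{T\ne\emptyset}\nu\langle T\rangle\Big(\prod_{r\in T}\theta_r^{-1}\Big)\|\partial_Tf_1(W)\|^2.\tag{4}$$

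*Step 4: summation.* Let $|T|=k$ and $\nu\langle T\rangle>0$. Write $\nu\langle T\rangle=x^ke^{-z}$ with $z\ge0$. For $r\in T$ we have $\pi_r\ge\nu\langle T\rangle/m$, so $\theta_r^{-1}\le kB+z$. Since $B\ge1$,

$$\nu\langle T\rangle\prod_{r\in T}\theta_r^{-1}\le x^ke^{-z}(kB+z)^k\le(kBx)^ke^{z/B-z}\le(kBx)^k.$$

Parseval's identity gives $\|\partial_Tf_1(W)\|^2\le(2/\alpha)^k\sum_{I\supseteq T}\hat f_1(I)^2$. Thus a coefficient $\hat f(I)^2$ with $|I|=j\le J$ enters (4) with a factor of at most

$$\sum_{k=1}^j\binom jk\Big(\frac{2kBx}\alpha\Big)^k\le\sum_{k\ge1}\Big(\frac{2ej}{11J}\Big)^k\le\sum_{k\ge1}\Big(\frac j{2J}\Big)^k\le\frac jJ.$$

As $j2^{-j}\le1/2$, we conclude that $\mathcal N(f_1)^2\le\|h_1\|^2/(2J)$. Together with Step 2,

$$\mathcal N(f)\le\frac{\|h_1\|+\|h_2\|}{\sqrt{2J}}\le\frac{\|h\|}{\sqrt J}.\qquad∎$$

### A.3 The Spread Lemma with Covariance Control

*Proof of Theorem 2.* Set $\beta=0$ on the dummy unit. By Lemma 2 and induction, every pair $(a,F)$ in the support of $\nu_j$ satisfies $\mathcal D(a)\setminus F\subseteq V_1\cup\dots\cup V_j$. So $w_a>0$ implies $\mathcal D(a)\subseteq X$.

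Lemma 2 also shows that $\nu_j[\beta]$ and $\nu_j[\beta^2]$ are martingales. By Lemma 4,

$$\|\nu_J[\beta]-\nu_0[\beta]\|^2\le\frac1J\sum_{j=0}^{J-1}\mathrm E\,\nu_j[\beta^2]=\sum_a\beta_a^2\lambda_a.$$

Let $\Lambda=\nu_J\{(a,F):F\ne\emptyset\}$. Then $\Lambda\le m$, and Lemma 3 gives $\mathrm E\Lambda\le2^{-J}dm\le m^{-2}$. Hence $\|\Lambda\|\le m^{-1/2}$. The theorem follows from

$$\Big|\nu_J[\beta]-\sum_a\beta_aw_a\Big|\le\Lambda\max_a|\beta_a|.\qquad∎$$

**Remark 1.** On a fixed graph, Proposition 1(c) lets us discard the units with more than $\log_2N$ connections, at an additional bias of $\delta$ per arm. A state then has at most $N^2+1$ pairs, and $\nu_W$ is an explicit sum of polynomially many terms. The average defining $\nu'_V$ may be replaced by an average over $\lceil mJ\rceil$ independent uniform subsets of $V$, where $m\le N$. Lemmas 2 and 3 are unaffected. The bound in Lemma 4 at most doubles, because $\mathrm E\,\nu_W[\beta]^2\le m\,\nu[\beta^2]$.

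### A.4 The Minimax Error

*Proof of Theorem 1(a).* *Step 1: two priors.* By symmetry, assume that $X=X^+$ is $u$-random. Let $g$ attain $\rho(u)$. Under the prior $\mathbb P_\pm$, draw independent variables $\xi_T\sim N(\pm\sqrt{g_T}/2,\,1)$ and set

$$y_a=\operatorname{sign}\Big(\sum_{T\subseteq\mathcal D(a)}\sqrt{g_T}\,\xi_T\Big),\qquad Y_a=y_a\mathbf 1\{\mathcal D(a)\subseteq X\},$$

with $\operatorname{sign}0=0$. Every such model satisfies A2 and A3, and its GATE is $\tau=\sum_ab_ay_a$. We have $\mathrm E_\pm\tau=\pm\psi$, where

$$\psi=\sum_ab_a\Big(2\Phi\big(\tfrac12\sqrt{g(\mathcal D(a))}\big)-1\Big)\ge\big(2\Phi(\tfrac12)-1\big)\rho(u)\ge0.38\,\rho(u).$$

Here we used that the normal distribution function $\Phi$ is increasing and concave on $[0,\infty)$.

Let $\hat\tau$ have worst-case error $R$. Averaging over its auxiliary randomness, we may take it to be a function of $(\mathbf S,\mathbf Z)$ and $(\xi_T)_{T\subseteq X}$.

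*Step 2: the prior variance of the estimand.* Under either prior, write the Hoeffding decomposition $\tau=\sum_{\mathcal I}\tau_{\mathcal I}$, indexed by collections $\mathcal I$ of sets $T$. Given $(\mathbf S,\mathbf Z)$, the estimator is orthogonal to $\tau_{\mathcal I}$ whenever some $T\in\mathcal I$ is not contained in $X$. For non-empty $\mathcal I$, this event has probability at least $1-u\ge1/2$. Hence $R^2\ge\operatorname{var}_\pm(\tau)/2$, and the triangle inequality gives

$$\mathrm E_\pm(\hat\tau\mp\psi)^2\le(1+\sqrt2)^2R^2.$$

*Step 3: testing.* The Kullback–Leibler divergence between the two laws of $(\mathbf S,\mathbf Z,(\xi_T)_{T\subseteq X})$ is $\frac12\sum_Tg_Tu^{|T|}\le\frac12$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $(t-\psi)^2+(t+\psi)^2\ge2\psi^2$ for all $t$,

$$\mathrm E_+(\hat\tau-\psi)^2+\mathrm E_-(\hat\tau+\psi)^2\ge\psi^2.$$

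Therefore $R\ge\psi/(2+\sqrt2)\ge\rho(u)/10$. ∎

*Proof of Theorem 1(b).* Fix an arm and put $\omega_a=c_aw_a$. Let $y$ be any vector with entries in $[-1,1]$. Lemma 1 and Theorem 2, with $\beta_a=c_ay_a$, give

$$\Big\|\sum_a(\omega_a-b_a)y_a\Big\|\le5\delta+\sqrt{17}\,\delta+\delta\le11\delta.\tag{5}$$

Averaging the square of (5) over independent signs $y_a$ shows that $\mathrm E\sum_a(\omega_a-b_a)^2\le121\delta^2$. With $b_a=1/N$, Proposition 1(a) then gives

$$\Big(\mathrm E\sum_a\omega_a^2\Big)^{1/2}\le11\delta+N^{-1/2}\le12\delta.$$

By A3, $\|\sum_a\omega_a\varepsilon_a\|\le12\delta$. By A2, $Y_a=y_a^\pm+\varepsilon_a$ whenever the weight of $a$ in arm $X^\pm$ is positive. Each arm's mean is thus estimated with error at most $23\delta$, and the GATE with error at most $46\delta$. ∎

*Proof of Theorem 1(c).* Put $x=u/K$ and $\delta=\rho(x)$. We may assume $\delta\le1/2$, since $\mathcal E(q)\le2$. Take $(\lambda,c)$ from Lemma 1 and reset $c_a=0$ when $|\mathcal D(a)|>d'$. By Proposition 1(c), the bound $5\delta$ in Lemma 1 becomes at most $6\delta$.

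For an arm $X$ of rate $v\ge u$, use $w_a=\lambda_av^{-|\mathcal D(a)|}\mathbf 1\{\mathcal D(a)\subseteq X\}$. These weights have means $\lambda_a$ and non-negative covariances. If $c_a>0$, then

$$\sum_{a'}\operatorname{cov}(w_a,w_{a'})=\lambda_a\sum_{\emptyset\ne T\subseteq\mathcal D(a)}\Big(\frac1v-1\Big)^{|T|}\sum_{a':\,T\subseteq\mathcal D(a')}\lambda_{a'}\le\lambda_ae^{d'/K}.$$

Using $2|\beta_a\beta_{a'}|\le\beta_a^2+\beta_{a'}^2$ with $\beta_a=c_ay_a$, we get $\operatorname{var}(\sum_a\beta_aw_a)\le17\delta^2e^{d'/K}$. So (5) holds with an extra factor $e^{d'/(2K)}$, and the proof ends as in part (b). ∎

### A.5 Randomised Connections

*Proof of Theorem 3.* Treat the pairs $(a,D)$ as units with shares $\Pi_a(D)/N$. Under the priors in the proof of Theorem 1(a), every outcome that could be observed is a function of $(\mathbf S,\mathbf Z)$ and $(\xi_T)_{T\subseteq X}$. That lower bound therefore holds for every rule.

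For the upper bound, let $\omega^\pm_{a,D}$ be the weights in (5) for the two arms. Put $\Omega_a^\pm=\sum_D\omega^\pm_{a,D}$ and $\Omega_a=\Omega_a^++\Omega_a^-$. Averaging the square of (5) over independent signs that depend only on $a$ gives

$$\Big(\mathrm E\sum_a(\Omega_a^\pm)^2\Big)^{1/2}\le11\delta+N^{-1/2}.$$

Independently for each $a$, draw a set $D$ and a sign $s_a$ with probability $\omega^{s_a}_{a,D}/\Omega_a$, and show $D$. If $\Omega_a=0$, choose arbitrarily. Let $\hat\tau=\sum_as_a\Omega_aY_a$.

Given the design and the weights, $\hat\tau$ has mean $\sum_{a,D}(\omega^+_{a,D}y^+_{a,D}-\omega^-_{a,D}y^-_{a,D})$ and variance at most $2\sum_a\Omega_a^2$. By (5), its error is at most

$$22\delta+2\sqrt2\,(11\delta+N^{-1/2})\le54\delta+3N^{-1/2}.\qquad∎$$

### A.6 The Example

*Proof of Proposition 2.* A subset $T$ of a connection set with $i$ anchors and $j$ other items has $\sigma(T)x^{-|T|}=\ell^{-2}x^{-i}(\ell x)^{-j}$. For $x\ge1/\ell$, this is largest at $(i,j)=(2,0)$. Proposition 1(b) gives $\rho(x)=1/(\ell x)$. Below we assume by symmetry that $X=X^+$ is $u$-random.

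(a) The lower bound is Theorem 1(a). Whenever $x\ge1/\ell$ and $\delta\ge1/\ell$, we have $L\le C'\log^3\ell$ for an absolute constant $C'$. Take $x=u/(C'\log^3\ell)$ and $\delta=1/(\ell x)$. If $\delta\le1/2$, apply Theorem 1(b). Otherwise, use $\mathcal E(q)\le2\le4\delta$.

(b) Take $Y_a=\mathbf 1\{\mathcal D(a)\subseteq X\}$, so that $GATE=1$. A locally weighted estimator then equals $\sum_ak_aY_a$ for constants $k_a$. Its mean squared error is convex in $(k_a)$ and invariant under graph automorphisms, so it is minimised by equal constants.

The count $\sum_aY_a$, divided by its mean, has variance

$$\eta=\ell^{-2}\Big[u^{-2}\Big(1+\frac{1-u}{u\ell}\Big)^{\ell}-1\Big]\ge\ell^{-2}\big(e^{1/(4u)}-1\big)\ge\ell^{-2}(\ell^3-1)\ge1.$$

Its best multiple has mean squared error $\eta/(1+\eta)\ge1/2$.

(c) A category misses $X$ with probability $(1-u)^\ell\ge e^{-2u\ell}=\ell^{-1/2}$. Hence some $\mathcal D(a)$ lies in $X$ with probability at most $\ell^2e^{-\sqrt\ell}\le1/2$. Outside this event, the models $Y_a=\pm\mathbf 1\{\mathcal D(a)\subseteq X\}$ produce identical data, although their effects are $\pm1$. So $\mathcal E(q)^2\ge1/2$. On the other hand, $\rho(u/L)=4L/\log\ell$ tends to zero for any $L=o(\log d)$, which proves the last claim. ∎
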